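\documentclass[11pt]{article}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cL}{\mathcal L}
\newcommand{\A}{\mathbb A}
\newcommand{\I}{\mathbb I}
\newcommand{\m}{\mathbf m}
\newcommand{\fh}{\mathfrak h}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\spro}[1]{\langle #1\rangle}

\title{Exact step-size thresholds and optimal rates\\ in the unified convergence analysis for\\ gradient descent optimization methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

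\begin{document}
\maketitle

\begin{abstract}
Ibragimov and Jentzen recently placed Adam and ten other gradient descent (GD) optimizers in one recursion. They proved that its bounded trajectories converge on Kurdyka--{\L}ojasiewicz (KL) functions with locally Lipschitz gradients if the step sizes are of order $n^{-\nu}$ with $3/4<\nu\le1$. We determine exactly when such a theorem holds. If the gradient is locally $\delta$-H\"older continuous, the momentum factors satisfy $1-\alpha_n\gtrsim n^{-a}$, and the gradient errors are of order $n^{-\sigma}$, then convergence of all bounded trajectories holds if and only if $\nu>\max\{1-\sigma,1-\delta(1-a)\}$. We also prove faster rates, which are optimal for Lipschitz gradients. For exact Lipschitz gradients the step sizes need neither decay nor regularity: they only have to be non-summable and to stay below an explicit constant, which cannot be increased. For Adam itself the exact threshold is $\nu>1-\delta$. In the training of $\ell^2$-regularized deep neural networks (DNNs) with softplus or GELU activation by Adam with step sizes of order $1/n$, we also remove the boundedness assumption.
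\end{abstract}

\tableofcontents

\section{Introduction}

Deep neural networks (DNNs) are mostly trained by variants of gradient descent (GD) which average past gradients or rescale the coordinates of the update. Examples are
\begin{enumerate}[label=(\Roman*),itemsep=0pt]
\item\label{first} the momentum and Nesterov accelerated gradient (NAG) methods,
\item RMSprop, Adam \cite{KB}, Adamax, AdaBelief, AMSGrad, and Yogi, and
\item\label{last} Nadam, Nadamax, and vanilla Adan.
\end{enumerate}
Ibragimov \& Jentzen \cite{IJ} wrote these eleven optimizers as instances of one recursion, the \emph{unified gradient descent} (UGD) method. Their main theorem \cite[Theorems~1.1 and~3.9]{IJ} concerns Kurdyka--{\L}ojasiewicz (KL) functions with locally Lipschitz gradients, momentum factors bounded away from $1$, and step sizes of order $n^{-\nu}$ with $\nu\in(3/4,1]$. It states that bounded trajectories converge to critical points and that the error in the objective is $O([\sum_{j\le n}j^{-\nu}]^{-1})$. This excludes the schedule $n^{-1/2}$ as well as constant step sizes, and the rate does not reflect the geometry of the objective.

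In this work we replace these restrictions by a necessary and sufficient condition, and we improve the rate.

\subsection{Main result: The exact range of convergence for GD optimizers}

In Theorem~\ref{thm:intro} the exponent $\delta$ measures the smoothness of the gradient, $\nu$ the decay of the step sizes, $a$ the speed at which the momentum factors may approach $1$, and $\sigma$ the decay of the gradient errors. KL functions and KL exponents are recalled in Definition~\ref{def:KL}. We write $\norm\cdot$ for the Euclidean norm and the associated operator norm.

\begin{theorem}\label{thm:intro}
Let $\delta,\nu\in(0,1]$, $a\in[0,1]$, $\sigma\in(0,\infty)$. Then the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item\label{it:cond} It holds that $\nu>\max\{1-\sigma,\,1-\delta(1-a)\}$.
\item\label{it:conv} Whenever $d\in\N$, $\lambda\in(0,\infty)$, $\cL\colon\R^d\to\R$ is a KL function with locally $\delta$-H\"older continuous gradient, $\A\colon\N\to\R^{d\times d}$, $\Theta\colon\N_0\to\R^d$, $\mu\colon\N\to\R^d$, $p\colon\N\to\R$ are bounded, each $\A_n-\lambda\I$ is symmetric positive semi-definite, and $\alpha\colon\N\to[0,1]$, $\m\colon\N_0\to\R^d$ satisfy $\liminf_{n\to\infty}n^a(1-\alpha_n)>0$ and, for all $n\in\N$,
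\begin{equation}\label{eq:intro}
\begin{aligned}
\m_n&=\alpha_n\m_{n-1}+(1-\alpha_n)\bigl[\nabla\cL(\Theta_{n-1})+n^{-\sigma}\mu_n\bigr],\\
\Theta_n&=\Theta_{n-1}-n^{-\nu}\A_n\bigl[p_n\m_n+(1-p_n)\nabla\cL(\Theta_{n-1})\bigr],
\end{aligned}
\end{equation}
the sequence $\Theta$ converges.
\end{enumerate}
Moreover, assume \ref{it:cond}, and let $\omega=\min\{\sigma,\frac{\delta(\nu-a)}{1-\delta}\}$ if $\delta<1$ and $\omega=\sigma$ if $\delta=1$. Then $\omega>1-\nu$, every $\Theta$ as in \ref{it:conv} has finite length, its limit $\vartheta$ satisfies $\nabla\cL(\vartheta)=0$, and for every KL exponent $\theta\in(1/2,1)$ of $\cL$ at $\vartheta$ it holds that
\begin{equation}\label{eq:introrates}
\begin{aligned}
|\cL(\Theta_n)-\cL(\vartheta)|&=O\Bigl(\bigl[\textstyle\sum_{j=1}^nj^{-\nu}\bigr]^{-\frac1{2\theta-1}}+n^{-\omega/\theta}\Bigr),\\
\norm{\Theta_n-\vartheta}&=O\Bigl(\bigl[\textstyle\sum_{j=1}^nj^{-\nu}\bigr]^{-\frac{1-\theta}{2\theta-1}}+n^{1-\nu-\omega}\Bigr).
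\end{aligned}
\end{equation}
\end{theorem}

The main theorem of \cite{IJ} concerns the case $\delta=1$, $a=0$, $\sigma=\nu$. There Theorem~\ref{thm:intro} lowers the threshold from $3/4$ to the exact value $1/2$, and it bounds the error in the objective by a power of $[\sum_{j\le n}j^{-\nu}]^{-1}$ strictly larger than $1$. The threshold $1/2$ is caused by the errors $\mu_n$ alone. We show that each optimizer in \ref{first}--\ref{last} can be written with $\mu=0$, so that for Lipschitz gradients these optimizers admit every $\nu\in(0,1]$.

The positive part of Theorem~\ref{thm:intro} follows from Theorem~\ref{thm:main}, in which $n^{-\nu}$ is replaced by step sizes $\gamma_n$ that need not be monotone or slowly varying. Suppose, for instance, that $\mu=0$, that $\alpha_n=\alpha<1$ and $p_n=p\ge0$ are constant, and that $\nabla\cL$ is $H$-Lipschitz on the convex hull of the trajectory. Then all that is needed is
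\begin{equation}\label{eq:constant}
\sum_{n=1}^\infty\gamma_n=\infty\qquad\text{and}\qquad\limsup_{n\to\infty}\gamma_n\norm{\A_n}<\frac{2(1-\alpha)}{(1-\alpha+2p\alpha)H}.
\end{equation}
The constant in \eqref{eq:constant} cannot be increased (Proposition~\ref{prop:cycle}), and for $\delta=1$ the rates cannot be improved (Proposition~\ref{prop:rates}).

\subsection{Application of the main result: Adam in the training of DNNs}

Let $\alpha,\beta\in[0,1)$ and $\eps\in(0,\infty)$. With $g_n=\nabla\cL(\Theta_n)$, $\m_0=v_0=0$, and coordinatewise operations, Adam reads
\begin{equation}\label{eq:Adam}
\begin{gathered}
\m_n=\alpha\m_{n-1}+(1-\alpha)g_{n-1},\qquad v_n=\beta v_{n-1}+(1-\beta)g_{n-1}^2,\\
\Theta_n=\Theta_{n-1}-\gamma_n\,\frac{\m_n/(1-\alpha^n)}{\eps+\sqrt{v_n/(1-\beta^n)}}.
\end{gathered}
\end{equation}
Fix a fully-connected architecture with $d$ parameters and an activation $\mathfrak a\colon\R\to\R$, applied coordinatewise. For $x\in\R^d$ let $\mathcal N^x=W_L\circ\mathfrak a\circ W_{L-1}\circ\dots\circ\mathfrak a\circ W_1$, where $W_1,\dots,W_L$ are the affine maps whose coefficients are the entries of $x$.

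\begin{cor}[Adam for DNNs]\label{cor:DNN}
Let $(\mathfrak x_j,\mathfrak y_j)$, $1\le j\le M$, be input-output pairs, let $\varrho\in[0,\infty)$, let $\cL(x)=\frac1M\sum_{j=1}^M\norm{\mathcal N^x(\mathfrak x_j)-\mathfrak y_j}^2+\varrho\norm x^2$, let $\gamma\colon\N\to(0,\infty)$ satisfy $\sum_n\gamma_n=\infty$, let $\Theta$ satisfy \eqref{eq:Adam}, and assume one of the following.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The activation is analytic, $\Theta$ is bounded, and $\gamma_n\to0$.
\item It holds that $\mathfrak a(z)=\max\{z,0\}^{1+\delta}$ for a rational $\delta\in(0,1)$, $\Theta$ is bounded, and $\gamma_n=O(n^{-\nu})$ for some $\nu>1-\delta$.
\item The activation is analytic, $\mathfrak a''$ grows at most polynomially, $\varrho>0$, $\alpha^2<\beta$, and $\gamma_n=O(1/n)$.
\end{enumerate}
Then there exist a critical point $\vartheta$ of $\cL$ and $r\in(0,\infty)$ such that
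\[
\norm{\Theta_n-\vartheta}=O\bigl([\textstyle\sum_{j=1}^n\gamma_j]^{-r}\bigr)\qquad\text{and}\qquad|\cL(\Theta_n)-\cL(\vartheta)|=O\bigl([\textstyle\sum_{j=1}^n\gamma_j]^{-1-2r}\bigr).
\]
\end{cor}

Case (a) extends \cite[Corollary~1.2]{IJ} to all non-summable null sequences of step sizes. Case (c) makes no assumption on the trajectory or on its starting point. It covers softplus, GELU, and $\tanh$ with the default values $\alpha=0.9$, $\beta=0.999$. On general KL functions with $\delta$-H\"older gradients, the condition $\nu>1-\delta$ is necessary for Adam with any hyperparameters, and even for standard GD (Proposition~\ref{prop:Adamcounter}). As in \cite{IJ}, all results are deterministic and concern $C^1$ objectives, so mini-batch noise and the ReLU activation are not treated.

\subsection{Literature overview}

\subsubsection*{GD and momentum methods on KL functions}

Convergence proofs based on the inequality of {\L}ojasiewicz \cite{Loj} were developed for descent methods in \cite{AMA,AB,BST}. Tadi\'c \cite{Tadic} treats perturbed GD with Lipschitz gradients and obtains rates in terms of the KL exponent and the sum of the step sizes. The exponents in \eqref{eq:qr} below are his, and Lemma~\ref{lem:recursion} is an argument of the same type. Qiu, Ma, \& Milzarek \cite{QMM} prove convergence of the iterates of stochastic momentum GD, with Lipschitz gradients and without preconditioning. For deterministic momentum methods with Lipschitz gradients it is standard to use the objective plus a quadratic term in the last step as a Lyapunov function \cite{iPiano,JLL}. We adapt this idea, with a power of a discounted path length in place of the last step.

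For H\"older gradients, Dereich \& Kassing \cite[Theorem~1.3]{DK} prove convergence of the objective values of gradient-like schemes under the condition $\sum_n\gamma_n^{(1+\delta)/(1-\delta)}<\infty$, and we absorb the Taylor remainder essentially as they do. Their convergence theorem for the iterates on KL functions assumes locally Lipschitz gradients and $\nu>1/2$. Bolte et al.\ \cite{BGPS} prove convergence of the GD iterates for H\"older gradients, with step sizes that depend on the current gradient. For prescribed step sizes the closest result known to us is \cite[Proposition~3.5]{IJ}. It has $\sigma=\nu\delta$ and requires $\nu>3/(2+2\delta)$, hence $\delta>1/2$. By Theorem~\ref{thm:intro} the exact condition there is $\nu>1/(1+\delta)$. For the subgradient method on semialgebraic functions with step sizes $1/n$, see \cite[Section~4.2]{CS} and the result of Lai \& Song discussed there.

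\subsubsection*{Adaptive optimizers}

Barakat \& Bianchi prove convergence of a continuous-time version of Adam \cite{BB21} and KL rates for the objective values of a discrete Adam-type method \cite{BB20}. The latter result assumes Lipschitz gradients and effective step sizes which are bounded away from zero and grow slowly. Under that growth restriction it can admit larger steps than \eqref{eq:constant}. Our constant is optimal for the UGD class, and we do not claim that it is optimal for Adam. Bensaid, Po\"ette, \& Turpault \cite{BPT} prove convergence of the iterates of momentum GD and RMSprop with line searches or small constant steps. A priori bounds for Adam on strongly convex stochastic problems are proved in \cite{DDJ}. Cycles on roots of unity, which we use in Proposition~\ref{prop:cycle}, were used for the heavy-ball method by Goujaud, Taylor, \& Dieuleveut \cite{GTD}.

\subsection{Structure of this article}

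Section~\ref{sec:weak} constructs the Lyapunov functions and deduces convergence of the objective values. Section~\ref{sec:strong} proves convergence of the iterates, gives the matching counterexamples, and completes the proof of Theorem~\ref{thm:intro}. Section~\ref{sec:specific} treats the optimizers \ref{first}--\ref{last} and proves Corollary~\ref{cor:DNN}. Throughout, $c$ and $C$ denote positive constants which may change from line to line. Like the constants in $O(\cdot)$, they may depend on the trajectory but not on $n$.

\section{Weak convergence for the UGD method}\label{sec:weak}

In \cite{IJ} the difference between the momentum and the gradient is treated as an error of prescribed size, and this forces the step sizes to decay quickly. We bound this difference by the distance that the iterates have recently travelled, and we pay for that distance with the decrease of the objective. The outcome is Proposition~\ref{prop:Lyap}. It implies weak convergence, that is, convergence of the objective values, in Corollary~\ref{cor:weak}.

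\subsection{The UGD method with general step sizes}

\begin{setting}\label{set}
Let $d\in\N$, $\delta\in(0,1]$, $H,\lambda,\Lambda,\fh\in(0,\infty)$, $\cL\in C^1(\R^d,\R)$, let $K\subseteq\R^d$ be compact and convex, and assume $\norm{\nabla\cL(x)-\nabla\cL(y)}\le H\norm{x-y}^\delta$ for all $x,y\in K$. Let $\A_n$, $n\in\N$, be symmetric matrices with eigenvalues in $[\lambda,\Lambda]$, let $p\colon\N\to\R$ be bounded, and let $\alpha\colon\N\to[0,1)$, $\gamma\colon\N\to(0,\infty)$, $\mu\colon\N\to\R^d$, $\m\colon\N_0\to\R^d$, $\Theta\colon\N_0\to K$ satisfy, with $g_n=\nabla\cL(\Theta_n)$, for all $n\in\N$ that
\begin{equation}\label{eq:UGD}
\begin{gathered}
\m_n=\alpha_n\m_{n-1}+(1-\alpha_n)(g_{n-1}+\mu_n),\\
\Theta_n=\Theta_{n-1}-\gamma_n\A_nu_n,\qquad\text{where}\qquad u_n=p_n\m_n+(1-p_n)g_{n-1}.
\end{gathered}
\end{equation}
Let $P=\limsup_{n\to\infty}|p_n|\alpha_n$ and
\[
t_n=1+\sum_{k=1}^n\gamma_k,\qquad h_n=\frac{\gamma_n}{1-\alpha_n},\qquad\eta_n=\begin{cases}h_n^{\delta/(1-\delta)}&\text{if }\delta<1,\\0&\text{if }\delta=1.\end{cases}
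\]
Assume $t_n\to\infty$ and $\sup_nh_n\le\fh$, and in the case $\delta=1$ assume
\begin{equation}\label{eq:small}
\limsup_{n\to\infty}H\norm{\A_n}\bigl(\tfrac12\gamma_n+Ph_n\bigr)<1.
\end{equation}
Finally, let $\ell_0=0$, $\zeta_0=\norm{\m_0-g_0}$, and for $n\in\N$ let
\begin{equation}\label{eq:aux}
\begin{aligned}
D_n&=\norm{\Theta_n-\Theta_{n-1}},&\ell_n&=\alpha_n\ell_{n-1}+D_n,\\
\zeta_n&=\alpha_n\zeta_{n-1}+(1-\alpha_n)\norm{\mu_n},\qquad&S_n&=\norm{g_{n-1}}+\norm{\m_n}+\ell_{n-1}^\delta.
\end{aligned}
\end{equation}
\end{setting}

Here $\ell_n$ is the discounted path length and $\zeta_n$ is the averaged gradient error. The number $\eta_n$ is the order of magnitude of the gradient below which H\"older continuity no longer guarantees descent.

\subsection{Estimates for the momentum process}

The first lemma compares the momentum with the current gradient. The second shows that averaging does not slow down the decay of the errors.

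\begin{lemma}\label{lem:track}
Assume Setting~\ref{set}. Then $\norm{\m_n-g_{n-1}}\le\alpha_nH\ell_{n-1}^\delta+\zeta_n$ for all $n\in\N$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
We claim that for all $n\in\N_0$ and $x\in K$,
\begin{equation}\label{eq:track}
\norm{\m_n-\nabla\cL(x)}\le H(\ell_n+\norm{x-\Theta_n})^\delta+\zeta_n.
\end{equation}
This is clear for $n=0$. If it holds for $n-1$, then \eqref{eq:UGD} and the concavity of $z\mapsto z^\delta$ give
\begin{align*}
\norm{\m_n-\nabla\cL(x)}&\le\alpha_nH(\ell_{n-1}+\norm{x-\Theta_{n-1}})^\delta+(1-\alpha_n)H\norm{x-\Theta_{n-1}}^\delta+\zeta_n\\
&\le H(\alpha_n\ell_{n-1}+\norm{x-\Theta_{n-1}})^\delta+\zeta_n.
\end{align*}
Since $\norm{x-\Theta_{n-1}}\le D_n+\norm{x-\Theta_n}$, this proves \eqref{eq:track}. Now write $\m_n-g_{n-1}=\alpha_n(\m_{n-1}-g_{n-1})+(1-\alpha_n)\mu_n$ and apply \eqref{eq:track} at index $n-1$ with $x=\Theta_{n-1}$.
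\end{proof}

\begin{lemma}\label{lem:zeta}
Assume Setting~\ref{set}, let $w(t)=t^{-s}$ with $s>0$ or $w(t)=e^{-st}$ with $0<s\le1/(2\fh)$, and assume $\norm{\mu_n}=O(w(t_n))$. Then $\zeta_n=O(w(t_n))$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:zeta}]
Choose $N$ with $|w'|\le w/(2\fh)$ on $[t_N,\infty)$. Choose $M$ with $\zeta_N\le Mw(t_N)$ and $\norm{\mu_n}\le\frac M2w(t_n)$ for all $n$. Let $n>N$ and suppose $\zeta_{n-1}\le Mw(t_{n-1})$. Since $1-\alpha_n\ge\gamma_n/\fh$ and $w$ is decreasing and convex,
\[
\zeta_n\le M\bigl(1-\tfrac{1-\alpha_n}2\bigr)w(t_{n-1})\le M\bigl(w(t_{n-1})+\gamma_nw'(t_{n-1})\bigr)\le Mw(t_n).
\]
The assertion follows by induction.
\end{proof}

\subsection{Lyapunov functions and weak convergence}

The coefficients of the following Lyapunov functions do not depend on $n$. For this reason we need no control on the variation of $\gamma_n$, $\alpha_n$, or $\A_n$.

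\begin{prop}\label{prop:Lyap}
Assume Setting~\ref{set} and for $\tau>0$, $n\in\N_0$ let
\[
V_n^\tau=\cL(\Theta_n)+H\bigl(\tfrac{\delta P}{1+\delta}+2\tau\bigr)\ell_n^{1+\delta}.
\]
Then there exists $\tau_0>0$ such that for every $\tau\in(0,\tau_0]$ there are $c,C>0$ with
\begin{equation}\label{eq:Lyap}
V_n^\tau\le V_{n-1}^\tau-c\gamma_nS_n^2+C\gamma_n(\zeta_n+\eta_n)^2\qquad\text{for all sufficiently large }n.
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:Lyap}]
Write $b_n=1-\alpha_n$ and $Q_n=\gamma_n\spro{\A_nu_n,u_n}$. The assumptions on $\A_n$ give
\begin{equation}\label{eq:Q}
Q_n\ge\lambda\gamma_n\norm{u_n}^2,\qquad D_n^2\le\gamma_n\norm{\A_n}Q_n,\qquad D_n\le\Lambda\gamma_n\norm{u_n}.
\end{equation}
Let $n$ be so large that $|p_n|\alpha_n\le P+\tau$. Taylor's formula on $K$, the identity $u_n-g_{n-1}=p_n(\m_n-g_{n-1})$, and Lemma~\ref{lem:track} yield
\begin{align*}
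\cL(\Theta_n)-\cL(\Theta_{n-1})&\le\spro{g_{n-1},\Theta_n-\Theta_{n-1}}+\tfrac H{1+\delta}D_n^{1+\delta}\\
&\le-Q_n+(P+\tau)H\ell_{n-1}^\delta D_n+|p_n|\zeta_nD_n+\tfrac H{1+\delta}D_n^{1+\delta}.
\end{align*}
Young's inequality for the product $\ell_{n-1}^\delta\cdot(D_n/b_n)$ and convexity applied to $\ell_n=\alpha_n\ell_{n-1}+b_n(D_n/b_n)$ show that
\begin{align*}
\ell_{n-1}^\delta D_n&\le\tfrac\delta{1+\delta}b_n\ell_{n-1}^{1+\delta}+\tfrac1{1+\delta}b_n^{-\delta}D_n^{1+\delta},\\
\ell_n^{1+\delta}-\ell_{n-1}^{1+\delta}&\le-b_n\ell_{n-1}^{1+\delta}+b_n^{-\delta}D_n^{1+\delta}.
\end{align*}
With $R_n=H\bigl[\frac1{1+\delta}+(P+3\tau)b_n^{-\delta}\bigr]D_n^{1+\delta}$, these three estimates combine to
\begin{equation}\label{eq:pre}
V_n^\tau-V_{n-1}^\tau\le-Q_n+R_n-\tau Hb_n\ell_{n-1}^{1+\delta}+|p_n|\zeta_nD_n.
\end{equation}
We claim that for some $\kappa\in(0,1)$ and all large $n$,
\begin{equation}\label{eq:two}
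R_n\le(1-\kappa)Q_n+C\gamma_n\eta_n^2\qquad\text{and}\qquad b_n\ell_{n-1}^{1+\delta}\ge c\gamma_n\ell_{n-1}^{2\delta}-\gamma_n\eta_n^2.
\end{equation}

Let $\delta=1$. By \eqref{eq:Q} we have $R_n\le[H\norm{\A_n}(\frac12\gamma_n+Ph_n)+3\tau H\Lambda\fh]Q_n$. Thus \eqref{eq:small} gives the first inequality if $\tau_0$ is small enough. The second follows from $b_n\ge\gamma_n/\fh$.

Let $\delta<1$ and $\tau_0=1$. By \eqref{eq:Q}, the identity $h_n^\delta=\eta_n^{1-\delta}$, and Young's inequality,
\[
R_n\le C\gamma_n\eta_n^{1-\delta}\norm{u_n}^{1+\delta}\le\tfrac\lambda2\gamma_n\norm{u_n}^2+C\gamma_n\eta_n^2\le\tfrac12Q_n+C\gamma_n\eta_n^2.
\]
If $\ell_{n-1}^{1-\delta}\ge h_n$, then $b_n\ell_{n-1}^{1+\delta}\ge\gamma_n\ell_{n-1}^{2\delta}$, and otherwise $\ell_{n-1}^\delta\le\eta_n$. This proves \eqref{eq:two}.

By \eqref{eq:Q} we also have $|p_n|\zeta_nD_n\le\frac\kappa2Q_n+C\gamma_n\zeta_n^2$. Hence \eqref{eq:pre} and \eqref{eq:two} give
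\[
V_n^\tau-V_{n-1}^\tau\le-c\gamma_n\bigl(\norm{u_n}^2+\ell_{n-1}^{2\delta}\bigr)+C\gamma_n(\zeta_n+\eta_n)^2.
\]
Finally, Lemma~\ref{lem:track} implies $S_n\le C(\norm{u_n}+\ell_{n-1}^\delta+\zeta_n)$, and \eqref{eq:Lyap} follows.
\end{proof}

\begin{cor}[Weak convergence]\label{cor:weak}
Assume Setting~\ref{set} and $\sum_n\gamma_n(\zeta_n+\eta_n)^2<\infty$. Then $\ell_n\to0$, and $\Theta$ has an accumulation point $\psi$ with $\nabla\cL(\psi)=0$ and $\cL(\Theta_n)\to\cL(\psi)$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
Let $\tau\in(0,\tau_0]$. The sequence $V_n^\tau+C\sum_{k>n}\gamma_k(\zeta_k+\eta_k)^2$ is bounded below by $\min_K\cL$. By \eqref{eq:Lyap} it eventually decreases by at least $c\gamma_nS_n^2$ in step $n$. Hence $V_n^\tau$ converges and $\sum_n\gamma_nS_n^2<\infty$. Using two different values of $\tau$, we see that $\ell_n$ and $\cL(\Theta_n)$ both converge. Since $\sum_n\gamma_n=\infty$, there is a subsequence along which $S_n\to0$ and $\Theta_{n-1}$ converges to some $\psi\in K$. The assertions now follow from the definition of $S_n$.
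\end{proof}

\section{Strong convergence for the UGD method}\label{sec:strong}

In this section we combine Proposition~\ref{prop:Lyap} with the KL inequality to obtain the general convergence result, Theorem~\ref{thm:main}. We then show that its conditions and its rates are sharp.

\subsection{KL functions and a real recursion}

\begin{definition}\label{def:KL}
Let $\cL\in C^1(\R^d,\R)$. We call $\theta\in[1/2,1)$ a KL exponent of $\cL$ at $x$ if there is $C>0$ such that $|\cL(y)-\cL(x)|^\theta\le C\norm{\nabla\cL(y)}$ for all $y$ in a neighbourhood of $x$. We call $\cL$ a KL function if it has a KL exponent at every point.
\end{definition}

An exponent can always be increased, so this is the class of \cite[Definition~3.1]{IJ}. At non-critical points the inequality is trivial. Analytic functions are KL functions \cite{Loj}, and so are semialgebraic $C^1$ functions \cite[Theorem~3.1]{BDL}.

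For $\theta\in[1/2,1)$ and $s\in(1,\infty)$ we set
\begin{equation}\label{eq:qr}
q=\min\Bigl\{\frac1{2\theta-1},\frac s\theta\Bigr\},\qquad r=\min\Bigl\{\frac{1-\theta}{2\theta-1},s-1\Bigr\},
\end{equation}
where the first entries are $\infty$ if $\theta=1/2$. Then $1+2r=\min\{\frac1{2\theta-1},2s-1\}\le q$. This is clear for $\theta=1/2$. For $\theta>1/2$ it holds because $s/\theta$ is the convex combination of $\frac1{2\theta-1}$ and $2s-1$ with weights $\frac{2\theta-1}{2\theta}$ and $\frac1{2\theta}$.

\begin{lemma}\label{lem:recursion}
Let $\theta\in[1/2,1)$, let $\gamma\colon\N\to(0,\infty)$ be bounded with $t_n=1+\sum_{k\le n}\gamma_k\to\infty$, and let $V_n\in\R$, $S_n,E_n\in[0,\infty)$ satisfy $V_n\to0$ and, for all large $n$,
\begin{equation}\label{eq:rec}
V_n\le V_{n-1}-c\gamma_nS_n^2+\gamma_nE_n^2\qquad\text{and}\qquad|V_{n-1}|^\theta\le CS_n.
\end{equation}
\begin{enumerate}[label=(\roman*),itemsep=0pt]
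\item If $E_n=O(t_n^{-s})$ with $s>1$, then $|V_n|+\gamma_nS_n^2=O(t_n^{-q})$ and $\sum_{k>n}\gamma_kS_k=O(t_n^{-r})$.
\item If $\theta=1/2$ and $E_n=O(e^{-st_n})$ with $s>0$, then both quantities are $O(e^{-\rho t_n})$ for some $\rho>0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:recursion}]
By \eqref{eq:rec} there is $c_1>0$ with $2c_1\sup_k\gamma_k\le1$ such that, for large $n$,
\begin{equation}\label{eq:F}
|V_{n-1}|\le1\qquad\text{and}\qquad V_n\le F_n(V_{n-1})+\gamma_nE_n^2,\qquad\text{where }F_n(v)=v-c_1\gamma_n|v|^{2\theta}.
\end{equation}
Each $F_n$ is non-decreasing on $[-1,1]$. Let $w(t)=t^{-q}$ in case (i). In case (ii) let $w(t)=e^{-\rho_0t}$ with $\rho_0=\min\{c_1/2,2s\}$. We claim that for $N$ large enough the function $W=w/w(t_N)$ satisfies
\begin{equation}\label{eq:super}
|W'(t_{n-1})|+E_n^2\le c_1W(t_{n-1})^{2\theta}\qquad\text{for all }n>N.
\end{equation}
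Indeed, divide the left-hand side by $W(t)^{2\theta}$, where $t=t_{n-1}\ge t_N$. In case (i) the result is at most
\[
qt^{-1}(t/t_N)^{q(2\theta-1)}+Ct^{-2s}(t/t_N)^{2\theta q}\le qt_N^{-1}+Ct_N^{-2s},
\]
because $q(2\theta-1)\le1$ and $\theta q\le s$. In case (ii) it is at most $c_1/2+Ce^{-2st_N}$. Fix $N$ such that \eqref{eq:F} and \eqref{eq:super} hold for all $n>N$.

We have $V_N\le1=W(t_N)$. If $n>N$ and $V_{n-1}\le W(t_{n-1})$, then \eqref{eq:F}, \eqref{eq:super}, and the convexity of $W$ give
\[
V_n\le F_n(W(t_{n-1}))+\gamma_nE_n^2\le W(t_{n-1})+\gamma_nW'(t_{n-1})\le W(t_n).
\]
Thus $V_n\le W(t_n)$ for all $n\ge N$. Suppose next that $V_k<-W(t_k)$ for some $k\ge N$. If $n>k$ and $V_{n-1}\le V_k$, then $c_1|V_{n-1}|^{2\theta}\ge E_n^2$ by \eqref{eq:super}, so $V_n\le V_{n-1}$ by \eqref{eq:F}. By induction $V_n\le V_k<0$ for all $n\ge k$, which contradicts $V_n\to0$. Therefore $|V_n|=O(w(t_n))$. Since $\gamma$ is bounded and $E_n^2=O(w(t_n))$, \eqref{eq:rec} also gives $\gamma_nS_n^2=O(w(t_n))$.

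Let $\tilde w(t)=t^{-1-2r}$ in case (i) and $\tilde w=w$ in case (ii). Summing \eqref{eq:rec} and comparing the error sum with an integral gives
\[
c\sum_{k>n}\gamma_kS_k^2\le V_n+\sum_{k>n}\gamma_kE_k^2=O(\tilde w(t_n)).
\]
The sets $I_j=\{k\colon2^jt_n\le t_{k-1}<2^{j+1}t_n\}$, $j\in\N_0$, partition $\{k\colon k>n\}$, and $\sum_{k\in I_j}\gamma_k\le2^jt_n+\sup_k\gamma_k$. The Cauchy--Schwarz inequality on each $I_j$ yields
\[
\sum_{k>n}\gamma_kS_k\le C\sum_{j=0}^\infty\bigl(2^jt_n\,\tilde w(2^jt_n)\bigr)^{1/2}.
\]
The right-hand side is $O(t_n^{-r})$ in case (i) and $O(e^{-\rho_0t_n/4})$ in case (ii).
\end{proof}

\subsection{Convergence rates for KL functions with H\"older or Lipschitz gradients}

\begin{theorem}\label{thm:main}
Assume Setting~\ref{set}, assume that $\cL$ is a KL function, let $s\in(1,\infty)$, and assume $\norm{\mu_n}+\eta_n=O(t_n^{-s})$. Then $\Theta$ converges to a critical point $\vartheta$ of $\cL$, and for every KL exponent $\theta$ of $\cL$ at $\vartheta$ it holds with $q,r$ from \eqref{eq:qr} that
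\begin{equation}\label{eq:mainrates}
\begin{aligned}
|\cL(\Theta_n)-\cL(\vartheta)|+\gamma_nS_n^2&=O(t_n^{-q}),\\
\norm{\Theta_n-\vartheta}+\textstyle\sum_{k>n}(D_k+\gamma_kS_k)&=O(t_n^{-r}).
\end{aligned}
\end{equation}
If $\theta=1/2$ and $\norm{\mu_n}+\eta_n=O(e^{-s't_n})$ for some $s'>0$, then both left-hand sides are $O(e^{-\rho t_n})$ for some $\rho>0$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:zeta} gives $\zeta_n+\eta_n=O(t_n^{-s})$. Since $\sum_n\gamma_nt_n^{-2s}\le\int_1^\infty t^{-2s}\,dt<\infty$, Corollary~\ref{cor:weak} applies. Thus $\ell_n\to0$ and $\cL(\Theta_n)$ tends to a limit $\cL_*$.

The set of accumulation points of $\Theta$ is compact, and $\cL=\cL_*$ on it. As in \cite[Lemma~6]{BST}, cover it by finitely many open neighbourhoods from Definition~\ref{def:KL} and let $\theta$ be the largest of their exponents. The iterates eventually stay in the union of these neighbourhoods, so
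\begin{equation}\label{eq:unif}
|\cL(\Theta_n)-\cL_*|^\theta\le C\norm{g_n}\qquad\text{for all large }n.
\end{equation}
Since $\ell_n\to0$ and $\theta(1+\delta)\ge\delta$, it follows for $\tau\in(0,\tau_0]$ and large $n$ that
\[
|V_{n-1}^\tau-\cL_*|^\theta\le C\bigl(\norm{g_{n-1}}+\ell_{n-1}^{\theta(1+\delta)}\bigr)\le CS_n.
\]
Together with \eqref{eq:Lyap} this shows that Lemma~\ref{lem:recursion} applies to $V_n=V_n^\tau-\cL_*$ and $E_n=C(\zeta_n+\eta_n)$. As $D_n\le C\gamma_nS_n$, the trajectory has finite length. Its limit $\vartheta$ is critical by Corollary~\ref{cor:weak}.

Now \eqref{eq:unif} holds for every KL exponent $\theta$ at $\vartheta$, so Lemma~\ref{lem:recursion} applies with every such $\theta$. The number $\cL(\Theta_n)-\cL_*$ is a linear combination of $V_n^{\tau_0}-\cL_*$ and $V_n^{\tau_0/2}-\cL_*$ with coefficients independent of $n$. This gives \eqref{eq:mainrates}. For the last assertion, decrease $s'$ so that $s'\le1/(2\fh)$ and use the exponential cases of Lemmas~\ref{lem:zeta} and~\ref{lem:recursion}.
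\end{proof}

If $\delta=1$ and $\mu=0$, then the decay hypotheses in Theorem~\ref{thm:main} hold for all $s$ and $s'$. For constant $\alpha$ and $p\ge0$ the remaining conditions on the step sizes reduce to \eqref{eq:constant}.

\subsection{Necessity of the conditions and optimality of the rates}

In the counterexamples we prescribe the trajectory and then find the preconditioners. For this we use the BFGS formula (see, e.g., \cite[Section~6.1]{NW}).

\begin{lemma}\label{lem:BFGS}
Let $v,w\in\R^d$ and $M>0$ satisfy $\norm v\le M$, $\norm w\le M$, and $\spro{v,w}\ge1/M$. Then there is a symmetric matrix $A$ with $Av=w$ whose eigenvalues lie in a compact subset of $(0,\infty)$ depending only on $d$ and $M$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:BFGS}]
Let $A=\I-vv^\top/\norm v^2+ww^\top/\spro{v,w}$. Then $Av=w$ and $A$ is positive semi-definite. If $\spro{Ax,x}=0$, then $x$ is parallel to $v$ and orthogonal to $w$, so $x=0$. The uniform bounds hold because $A$ is continuous on the compact set of admissible pairs $(v,w)$.
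\end{proof}

\begin{prop}\label{prop:spiral}
Let $\delta,\nu\in(0,1]$, $a\in[0,1]$, $\sigma>0$ satisfy $\nu\le\max\{1-\sigma,1-\delta(1-a)\}$. Then there are data satisfying the hypotheses in Theorem~\ref{thm:intro}\ref{it:conv}, with $\cL$ convex and $p=1$, for which $\Theta$ does not converge.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:spiral}]
If $\nu+\sigma\le1$, take $d=1$, $\cL=0$, $\alpha_n=0$, $\A_n=1$, $\Theta_n=\sin\ln(n+1)$, and $\mu_n=n^{\nu+\sigma}(\Theta_{n-1}-\Theta_n)$. Then $|\mu_n|\le1$ and \eqref{eq:intro} holds with $\m_n=n^{-\sigma}\mu_n$.

Now let $\delta(1-a)\le1-\nu$. Increasing $\delta$ and decreasing $a$ only strengthens the hypotheses, so we may assume $\delta(1-a)=1-\nu$. On $\mathbb C\times\R=\R^3$ let $\cL(z,y)=|z|^{1+\delta}/(1+\delta)$. This is a convex KL function with the $\delta$-H\"older gradient $(|z|^{\delta-1}z,0)$. For $n\in\N$ let
\[
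b_n=1-\alpha_n=n^{-a},\qquad U_n=e^{i(b_1+\dots+b_n)},\qquad z_n=n^{a-1}U_n,\qquad\Theta_n=(z_n,\sin\ln n).
\]
We identify $\mathbb C\times\{0\}$ with $\mathbb C$, so that $g_n=n^{\nu-1}U_n$. Let $\mu=0$, $\m_1=0$, and $\m_n=\alpha_n\m_{n-1}+b_ng_{n-1}$ for $n\ge2$. We claim that
\[
v_n=n^{1-\nu}\m_n\qquad\text{and}\qquad w_n=n(\Theta_{n-1}-\Theta_n)
\]
are bounded and that $\spro{v_n,w_n}$ has a positive limit. The last coordinate of $w_n$ is bounded and that of $v_n$ vanishes, so only the complex coordinates matter.

If $a=0$, then $\m_n=g_{n-1}$. Hence $v_n/U_n\to e^{-i}$ and $n(z_{n-1}-z_n)/U_n\to e^{-i}-1$, and the limit is $1-\cos1$.

If $a>0$, then both $z_{n-1}/z_n$ and $g_{n-1}/g_n$ have the form $1-ib_n+o(b_n)$. Indeed, their moduli are $1+O(1/n)$ if $a<1$ and equal to $1$ if $a=1$. Thus $\xi_n=\m_n/g_n=v_n/U_n$ satisfies
\[
\xi_n=\bigl(1-(1+i)b_n+o(b_n)\bigr)\xi_{n-1}+b_n+o(b_n).
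\]
With $\xi=1/(1+i)$ we get $|\xi_n-\xi|\le(1-b_n/2)|\xi_{n-1}-\xi|+o(b_n)$ for large $n$. As $\sum_nb_n=\infty$, this forces $\xi_n\to\xi=(1-i)/2$. Moreover, $n(z_{n-1}-z_n)/U_n\to-i$. Hence the limit is $1/2$, and the claim is proved.

By Lemma~\ref{lem:BFGS} there are $N\in\N$ and symmetric matrices $\A_n$, $n>N$, with eigenvalues in a fixed compact subset of $(0,\infty)$ and with $\A_nv_n=w_n$. This means $\Theta_n=\Theta_{n-1}-n^{-\nu}\A_n\m_n$. The shifted sequences $\Theta_{n+N}$, $\m_{n+N}$, $\alpha_{n+N}$, and $(\frac n{n+N})^\nu\A_{n+N}$ satisfy all hypotheses, and $\sin\ln n$ does not converge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Proposition~\ref{prop:spiral} shows that \ref{it:conv} implies \ref{it:cond}. Assume \ref{it:cond}. Then $\nu>1-\delta(1-a)\ge a$. For $\delta<1$ the inequality $\nu>1-\delta(1-a)$ is equivalent to $\frac{\delta(\nu-a)}{1-\delta}>1-\nu$. Hence $\omega>1-\nu$ for every $\delta\in(0,1]$.

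Consider data as in \ref{it:conv} and put $\gamma_n=n^{-\nu}$. We discard finitely many steps so that $\alpha_n<1$; this changes $t_n$ only by a constant. Since $h_n=O(n^{a-\nu})\to0$, Setting~\ref{set} holds with a closed ball $K$ and with the errors $n^{-\sigma}\mu_n$. Furthermore, $n^{-\sigma}\norm{\mu_n}+\eta_n=O(n^{-\omega})$. If $\nu<1$, then $t_n$ is of order $n^{1-\nu}$, and we apply Theorem~\ref{thm:main} with $s=\omega/(1-\nu)$. If $\nu=1$, then $t_n$ is of order $\ln n$, and Theorem~\ref{thm:main} applies with every $s>1$. In both cases we obtain finite length, convergence to a critical point, and \eqref{eq:introrates}.
\end{proof}

The next two results concern the constant in \eqref{eq:constant} and the exponents in \eqref{eq:qr}.

\begin{prop}\label{prop:cycle}
Let $\alpha\in[0,1)$, $p\ge0$, $H>0$, and $B>\frac{2(1-\alpha)}{(1-\alpha+2p\alpha)H}$. Then for $\cL(x)=\frac H2\norm x^2$ on $\R^2$ the recursion \eqref{eq:UGD} with $\alpha_n=\alpha$, $p_n=p$, $\gamma_n=1$, $\mu_n=0$ has a non-constant periodic solution for some periodic sequence of symmetric positive definite matrices with $\norm{\A_n}<B$.
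\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:cycle}]
Identify $\R^2$ with $\mathbb C$ and let $\xi=e^{2\pi i/N}$ with $N\ge2$. The sequences $\Theta_n=\xi^n$ and $\m_n=\frac{(1-\alpha)H}{\xi-\alpha}\xi^n$ satisfy the momentum recursion. With $w_n=\Theta_{n-1}-\Theta_n$ we have $g_{n-1}=\frac H{1-\xi}w_n$ and $\m_n-g_{n-1}=\frac{\alpha H}{\xi-\alpha}w_n$. Since $\operatorname{Re}\frac1{1-\xi}=\frac12$,
\[
\frac{\spro{u_n,w_n}}{\norm{w_n}^2}=H\Bigl(\frac12+\operatorname{Re}\frac{p\alpha}{\xi-\alpha}\Bigr)\xrightarrow{N\to\infty}H\Bigl(\frac12+\frac{p\alpha}{1-\alpha}\Bigr)>\frac1B.
\]
Fix $N$ so large that $\spro{u_n-w_n/B,w_n}>0$. Lemma~\ref{lem:BFGS} gives a periodic sequence of symmetric positive definite matrices $M_n$ with $M_nw_n=u_n-w_n/B$. Then $\A_n=(B^{-1}\I+M_n)^{-1}$ satisfies $\norm{\A_n}<B$ and $\A_nu_n=w_n$.
\end{proof}

\begin{prop}\label{prop:rates}
Let $\theta\in[1/2,1)$, $s>1$, and let $\gamma\colon\N\to(0,\infty)$ satisfy $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$. Then there are data as in Theorem~\ref{thm:main}, with $\delta=1$ and KL exponent $\theta$ at the limit $\vartheta$, such that $|\cL(\Theta_n)-\cL(\vartheta)|\ge ct_n^{-q}$ and $\norm{\Theta_n-\vartheta}\ge ct_n^{-r}$.
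\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:rates}]
Let $k=1/(1-\theta)$, $\cL(x,y)=|x|^k/k$, $\alpha_n=0$, $p_n=1$, and $\A_n=\I$. Then $\theta$ is a KL exponent at every point.

If $s(2\theta-1)\le\theta$, let $\Theta_n=(t_n^{-s/(k-1)},t_n^{1-s})$. The errors are
\[
\mu_n=\gamma_n^{-1}(\Theta_{n-1}-\Theta_n)-g_{n-1}=O\bigl(t_n^{-1-s/(k-1)}+t_n^{-s}\bigr)=O(t_n^{-s}).
\]
Here $\vartheta=0$, $q=s/\theta=sk/(k-1)$, and $r=s-1$, so the lower bounds hold.

Otherwise $k>2$, $r=1/(k-2)$, and $q=kr$. Let $\mu=0$ and $\Theta_0=(x_0,0)$, where $x_0>0$ and $x_0^{k-2}\sup_n\gamma_n\le1/2$. Then $\Theta_n=(x_n,0)$ with $x_n=x_{n-1}(1-\gamma_nx_{n-1}^{k-2})\in(0,x_0]$, and $\vartheta=0$ by Theorem~\ref{thm:main}. Since $(1-z)^{2-k}\le1+Cz$ on $[0,1/2]$, we get $x_n^{2-k}\le x_{n-1}^{2-k}+C\gamma_n$. Hence $x_n\ge ct_n^{-r}$, which gives both lower bounds.
\end{proof}

\section{Strong convergence for concrete optimizers}\label{sec:specific}

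We now apply Theorem~\ref{thm:main} to the optimizers \ref{first}--\ref{last}. For Adam we then show that the resulting threshold is exact, and we give conditions under which the trajectory is automatically bounded.

\subsection{Momentum, NAG, and the adaptive optimizers}

We follow the formulations in \cite[Section~4]{IJ}. Let $\alpha,\beta\in[0,1)$ and $\eps,\eps'>0$, write $g=g_{n-1}$, and let
\[
\m_n=\alpha\m_{n-1}+(1-\alpha)g,\qquad\hat\m_n=\frac{\m_n}{1-\alpha^n},\qquad\check\m_n=\frac{\alpha\m_n}{1-\alpha^{n+1}}+\frac{(1-\alpha)g}{1-\alpha^n}.
\]
For Adan and $n\ge2$ let $\tilde g=g_{n-1}+\alpha(g_{n-1}-g_{n-2})$ and $\tilde\m_n=\alpha\tilde\m_{n-1}+(1-\alpha)\tilde g$. All initial values are arbitrary. In each method of the following table, $\Theta_{n-1}-\Theta_n$ is $\gamma_n$ times the coordinatewise quotient of the numerator and the denominator.

\begin{center}\small
\begin{tabular}{llll}
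\toprule
Method&$v_n$&Numerator&Denominator\\
\midrule
Momentum (GD if $\alpha=0$)&&$\m_n$&$1$\\
RMSprop&$\beta v_{n-1}+(1-\beta)g^2$&$g$&$(\eps+|v_n|)^{1/2}$\\
Adam; Nadam&$\beta v_{n-1}+(1-\beta)g^2$&$\hat\m_n$; $\check\m_n$&$\eps+(\frac{|v_n|}{1-\beta^n})^{1/2}$\\
Adamax; Nadamax&$\max\{\beta v_{n-1},|g|\}$&$\hat\m_n$; $\check\m_n$&$\eps+|v_n|$\\
AdaBelief&$\beta v_{n-1}+(1-\beta)(g-\m_n)^2$&$\hat\m_n$&$\eps+(\frac{\eps'+|v_n|}{1-\beta^n})^{1/2}$\\
AMSGrad&$\beta v_{n-1}+(1-\beta)g^2$&$\m_n$&$\eps+\max_{k\le n}|v_k|^{1/2}$\\
Yogi&$v_{n-1}-(1-\beta)g^2\operatorname{sign}(v_{n-1}-g^2)$&$\m_n$&$\eps+|v_n|^{1/2}$\\
Adan&$\beta v_{n-1}+(1-\beta)\tilde g^2$&$\tilde\m_n$&$\eps+|v_n|^{1/2}$\\
\bottomrule
\end{tabular}
\end{center}
NAG is the momentum method with $g$ replaced by $\nabla\cL(\Theta_{n-1}-\alpha\gamma_n\m_{n-1})$.

\begin{cor}\label{cor:opt}
Let $\delta\in(0,1]$, let $\cL$ be a KL function with locally $\delta$-H\"older continuous gradient, and let $\gamma\colon\N\to(0,\infty)$ satisfy $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$. If $\delta=1$, let $s>1$ be arbitrary. If $\delta<1$, assume $\gamma_n=O(n^{-\nu})$ for some $\nu\in(1-\delta,1)$ and let $s=\frac{\nu\delta}{(1-\nu)(1-\delta)}$. Let $\Theta$ be a bounded trajectory of one of the above methods, and for NAG assume $\sup_n\gamma_{n+1}/\gamma_n<\infty$. Then $\Theta$ has finite length and converges to a critical point $\vartheta$, and for every KL exponent $\theta$ at $\vartheta$ it holds that
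\[
|\cL(\Theta_n)-\cL(\vartheta)|=O(t_n^{-q})\qquad\text{and}\qquad\norm{\Theta_n-\vartheta}=O(t_n^{-r}).
\]
If $\delta=1$ and $\theta=1/2$, then both errors are $O(e^{-\rho t_n})$ for some $\rho>0$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
With $\alpha_n=\alpha$ we have $h_n\to0$. If $\delta<1$, then $s>1$, and $t_n=O(n^{1-\nu})$ gives $\eta_n=O(n^{-\nu\delta/(1-\delta)})=O(t_n^{-s})$. To apply Theorem~\ref{thm:main} it remains to write each method in the form \eqref{eq:UGD} with $\mu=0$, bounded $p$, and eigenvalues of $\A_n$ in a compact subset of $(0,\infty)$.

Consider first the methods in the table. For Adan, the sequence $\alpha\m_n+(1-\alpha)g_{n-1}$ satisfies the same recursion as $\tilde\m_n$. For a suitable choice of the auxiliary vector $\m_1$ the two sequences therefore agree for all $n\ge2$, and we discard the first step. Thus every numerator has the form $c_n[p_n\m_n+(1-p_n)g_{n-1}]$ with $p_n\in[0,1]$ and $1\le c_n\le1/(1-\alpha)$. The gradients are bounded, so $\m_n$ and $v_n$ are bounded by induction. For Yogi this uses $|v_n|\le\max\{|v_{n-1}|,2g^2\}$. Hence the denominators are bounded and bounded away from zero. We take for $\A_n$ the diagonal matrix whose entries are $c_n$ divided by those of the denominator.

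For NAG we use the well-known passage to the look-ahead points $X_n=\Theta_n-\alpha\gamma_{n+1}\m_n$ (cf.\ \cite{MY}). They are bounded because $\gamma_n\m_n=\Theta_{n-1}-\Theta_n$ and $\gamma_{n+1}/\gamma_n$ are bounded. Moreover,
\[
\Theta_n=X_{n-1}-(1-\alpha)\gamma_n\nabla\cL(X_{n-1}),\qquad X_n=X_{n-1}-(1-\alpha)\gamma_n\nabla\cL(X_{n-1})-\alpha\gamma_{n+1}\m_n.
\]
So $X$ satisfies \eqref{eq:UGD} with $\A_n=(1-\alpha+\alpha\gamma_{n+1}/\gamma_n)\I$, $p_n\in[0,1]$, and $\mu=0$. Apply Theorem~\ref{thm:main} to $X$, with a ball $K$ containing both $X$ and $\Theta$. Both $\norm{\Theta_n-\Theta_{n-1}}$ and $\norm{\Theta_n-X_{n-1}}$ are at most $\gamma_nS_n$. By Taylor's formula and Young's inequality,
\[
|\cL(\Theta_n)-\cL(X_{n-1})|\le\gamma_nS_n^2+H(\gamma_nS_n)^{1+\delta}\le C\gamma_n(S_n^2+\eta_n^2).
\]
Since $q\le2s$, the bounds of Theorem~\ref{thm:main} transfer from $X$ to $\Theta$.
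\end{proof}

For Adam we have $p_n=1$ and $\limsup_n\norm{\A_n}\le1/\eps$. If $\delta=1$, the condition $\gamma_n\to0$ can therefore be relaxed to $\limsup_n\gamma_n<\frac{2\eps(1-\alpha)}{(1+\alpha)H}$, with $H$ as in \eqref{eq:constant}.

\subsection{Exactness of the threshold for Adam and standard GD}

Proposition~\ref{prop:spiral} uses freely chosen preconditioners. The next result shows that the threshold $1-\delta$ does not come from this freedom.

\begin{prop}\label{prop:Adamcounter}
Let $\delta\in(0,1)$, $\nu\in(0,1-\delta]$, $\alpha,\beta\in[0,1)$, $\eps,\gamma_1>0$, and $\gamma_n=\gamma_1n^{-\nu}$. Then there is a KL function on $\R^3$ with locally $\delta$-H\"older continuous gradient on which Adam \eqref{eq:Adam} has a bounded trajectory that does not converge. The same holds for the momentum method with $\m_0=0$, and in particular for standard GD.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:Adamcounter}]
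We may increase $\delta$ and assume $\delta=1-\nu$. Upper indices denote coordinates. Let $\tau=\frac{(1-\alpha)\gamma_1}{4(1+\eps)}$ and for $n\in\N$ prescribe
\[
\Theta_{n-1}=x_n=\tau\Bigl(\frac{(-1)^n}n,\frac{\cos\ln n}8,\frac{\sin\ln n}8\Bigr),\qquad w_n=\frac{x_n-x_{n+1}}{\gamma_n}.
\]
The sequence $\Theta$ is bounded and does not converge. We have $|w_n^i|\le2\tau/\gamma_1$ for all $n,i$, and
\begin{equation}\label{eq:w}
w_n^1=(-1)^n(2+o(1))\frac\tau{\gamma_1}n^{-\delta},\qquad\norm{(w_n^2,w_n^3)}\le\frac\tau{8\gamma_1}n^{-\delta}.
\end{equation}

\emph{Step 1: the gradients.} We choose $g_0,g_1,\ldots\in[-1,1]^3$ inductively so that the moments in \eqref{eq:Adam} satisfy
\begin{equation}\label{eq:solve}
\m_n^i=(1-\alpha^n)\Bigl(\eps+\sqrt{v_n^i/(1-\beta^n)}\Bigr)w_n^i.
\end{equation}
For every choice of $g_{n-1}^i\in[-1,1]$ we have $v_n^i\le1-\beta^n$, so the right-hand side has absolute value at most $(1-\alpha)/2$. By the previous step, or by $\m_0=0$, also $|\m_{n-1}^i|\le(1-\alpha)/2$. Hence the left-hand side is at least $(1-\alpha)/2$ for $g_{n-1}^i=1$ and at most $-(1-\alpha)/2$ for $g_{n-1}^i=-1$. The intermediate value theorem provides a solution.

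By \eqref{eq:solve} we have $\m_n\to0$. Therefore $g_{n-1}=(\m_n-\alpha\m_{n-1})/(1-\alpha)\to0$ and $v_n\to0$, so that $\m_n=\eps w_n+o(n^{-\delta})$. With $G=\frac{2\eps\tau(1+\alpha)}{\gamma_1(1-\alpha)}$, \eqref{eq:w} gives
\[
g_{n-1}^1=(-1)^n(G+o(1))n^{-\delta},\qquad\norm{(g_{n-1}^2,g_{n-1}^3)}\le\bigl(\tfrac G{16}+o(1)\bigr)n^{-\delta}.
\]
For the momentum method we set $\m_n=w_n$ instead and obtain the same estimates with $\eps=1$. Let $\cL_0(x)=G\tau^{-\delta}|x^1|^{1+\delta}/(1+\delta)$ and $y_n=g_{n-1}-\nabla\cL_0(x_n)$. Then $\norm{y_n}\le\frac G8n^{-\delta}$ for large $n$.

\emph{Step 2: the objective.} For $n<k$ we have $\norm{x_n-x_k}\ge\tau/(32n)$. If $k\ge2n$, this follows from the first coordinate. Otherwise it follows from the last two coordinates, since $1/(2n)\le\ln(k/n)\le\ln2$. Thus the closed balls $B_n$ with centres $x_n$ and radii $\rho_n=\tau/(80n)$ are pairwise disjoint. Define
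\[
\psi_n(x)=\spro{y_n,x-x_n}\max\bigl\{1-\rho_n^{-2}\norm{x-x_n}^2,0\bigr\}^2,\qquad\cL=\cL_0+\sum_{n=1}^\infty\psi_n.
\]
Each $\psi_n$ is $C^1$ and supported in $B_n$, with $\nabla\psi_n(x_n)=y_n$, $|\psi_n|\le\rho_n\norm{y_n}$, and $\norm{\nabla\psi_n}\le2\norm{y_n}$. Its gradient is Lipschitz with constant $C\norm{y_n}/\rho_n$. It is therefore $\delta$-H\"older with constant $C\norm{y_n}\rho_n^{-\delta}$, which is bounded in $n$. As the supports are disjoint, the series and its gradient converge uniformly, and at most two terms contribute at any pair of points. Hence $\cL$ is $C^1$ with $\delta$-H\"older gradient, and $\nabla\cL(\Theta_{n-1})=g_{n-1}$. By Step~1, $\Theta$ is a trajectory of the optimizer on $\cL$.

\emph{Step 3: the KL property.} On $B_n$ we have $\tau/(2n)\le|x^1|\le2\tau/n$. A small neighbourhood of a point with $x^1=0$ thus meets only balls with large $n$. On these balls $\norm{\nabla\psi_n}\le\frac G4n^{-\delta}\le\frac12\norm{\nabla\cL_0}$. In such a neighbourhood we obtain $\norm{\nabla\cL(x)}\ge c|x^1|^\delta$ and $|\cL(x)|\le C|x^1|^{1+\delta}$, so $1/2$ is a KL exponent.

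Near a point with $x^1\ne0$ the function $\cL$ is analytic, unless the point lies on some sphere $\partial B_n$. In that case $(\cL,\nabla\cL)$ agrees at each nearby point with the value and the gradient of one of two analytic functions. Both take the same value as $\cL$ at the given point, so their KL inequalities imply one for $\cL$.
\end{proof}

\subsection{A priori bounds for Adam and the training of DNNs}

The steps of Adam are $O(\gamma_n)$ however large the gradient is. Together with the path-length estimate for the momentum, this prevents an escape to infinity.

\begin{prop}\label{prop:bounded}
Let $k\ge0$, let $\cL\in C^2(\R^d,\R)$ satisfy $\lim_{\norm x\to\infty}\cL(x)=\infty$ and $\norm{\nabla^2\cL(x)}\le C(1+\norm x)^k$, and let $\Theta$ satisfy \eqref{eq:Adam} with $\alpha^2<\beta$ and $\gamma_nt_n^k\to0$. Then $\Theta$ is bounded.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
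The Cauchy--Schwarz inequality gives the standard coordinatewise bound
\[
|\m_n|\le\sum_{j=1}^n\alpha^{n-j}|g_{j-1}|\le\bigl[(1-\alpha^2/\beta)(1-\beta)\bigr]^{-1/2}\sqrt{v_n}.
\]
Hence $D_n=\norm{\Theta_n-\Theta_{n-1}}\le C\gamma_n$ and $\norm{\Theta_n}\le Ct_n$. So $\nabla\cL$ is Lipschitz on the segment from $\Theta_{n-1}$ to $\Theta_n$ with a constant $H_n=Ct_n^k$, which is non-decreasing in $n$. By induction,
\[
\m_n-g_{n-1}=-\alpha^ng_0-\sum_{j=1}^{n-1}\alpha^{n-j}(g_j-g_{j-1}).
\]
With $\Lambda=[\eps(1-\alpha)]^{-1}$ we have $\spro{\m_n,\Theta_n-\Theta_{n-1}}\le-D_n^2/(\Lambda\gamma_n)$. Taylor's formula and the bound $H_jD_jD_n\le\frac12(H_jD_j^2+H_nD_n^2)$ for $j<n$ now give
\[
\cL(\Theta_n)-\cL(\Theta_{n-1})\le\Bigl(\frac{H_n}2-\frac1{\Lambda\gamma_n}\Bigr)D_n^2+\alpha^n\norm{g_0}D_n+\frac12\sum_{j=1}^{n-1}\alpha^{n-j}(H_jD_j^2+H_nD_n^2).
\]
We sum over $n\le N$ and use that $D_n$ is bounded to obtain
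\[
\cL(\Theta_N)\le C+\sum_{n=1}^N\Bigl(\frac{(1+\alpha)H_n}{2(1-\alpha)}-\frac1{\Lambda\gamma_n}\Bigr)D_n^2.
\]
Since $\gamma_nH_n\to0$, only finitely many summands are positive. Thus $\sup_N\cL(\Theta_N)<\infty$, and $\Theta$ is bounded by coercivity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:DNN}]
In case (a) the function $\cL$ is analytic, so Corollary~\ref{cor:opt} applies with $\delta=1$.

In case (b) the function $\cL$ is semialgebraic. The class of $C^1$ maps with locally $\delta$-H\"older derivative contains $\mathfrak a$ and is closed under sums, products, and compositions. Hence $\cL$ is a KL function with locally $\delta$-H\"older gradient. Corollary~\ref{cor:opt} applies after decreasing $\nu$ below $1$ if necessary.

In case (c) the function $\cL$ is coercive. The functions $\mathfrak a,\mathfrak a',\mathfrak a''$ grow at most polynomially, and by the chain rule so does $\nabla^2\cL$. Since $t_n=O(\ln n)$, we have $\gamma_nt_n^k\to0$ for every $k$. Proposition~\ref{prop:bounded} therefore reduces this case to case (a).

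In all cases the stated rates follow from $q\ge1+2r$.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{AMA} P.-A.~Absil, R.~Mahony, and B.~Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16 (2005), 531--547.
\bibitem{AB} H.~Attouch and J.~Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.} 116 (2009), 5--16.
\bibitem{BB20} A.~Barakat and P.~Bianchi. Convergence rates of a momentum algorithm with bounded adaptive step size for nonconvex optimization. arXiv:1911.07596 (2020).
\bibitem{BB21} A.~Barakat and P.~Bianchi. Convergence and dynamical behavior of the Adam algorithm for nonconvex stochastic optimization. \emph{SIAM J. Optim.} 31 (2021), 244--274.
\bibitem{BPT} B.~Bensaid, G.~Po\"ette, and R.~Turpault. Convergence of the iterates for momentum and RMSProp for local smooth functions: adaptation is the key. arXiv:2407.15471 (2024).
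\bibitem{BDL} J.~Bolte, A.~Daniilidis, and A.~Lewis. The {\L}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM J. Optim.} 17 (2007), 1205--1223.
\bibitem{BGPS} J.~Bolte, L.~Glaudin, E.~Pauwels, and M.~Serrurier. A H\"olderian backtracking method for min-max and min-min problems. arXiv:2007.08810 (2020).
\bibitem{BST} J.~Bolte, S.~Sabach, and M.~Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. \emph{Math. Program.} 146 (2014), 459--494.
\bibitem{CS} E.~Chzhen and S.~Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060 (2026).
\bibitem{DDJ} S.~Dereich, T.~Do, and A.~Jentzen. Uniform a priori bounds and error analysis for the Adam stochastic gradient descent optimization method. arXiv:2603.18899 (2026).
\bibitem{DK} S.~Dereich and S.~Kassing. Convergence of stochastic gradient descent schemes for {\L}ojasiewicz-landscapes. arXiv:2102.09385 (2024).
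\bibitem{GTD} B.~Goujaud, A.~Taylor, and A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023).
\bibitem{IJ} S.~Ibragimov and A.~Jentzen. Unified convergence analysis for gradient descent optimization methods in the training of deep neural networks. arXiv:2607.04233 (2026).
\bibitem{JLL} C.~Josz, L.~Lai, and X.~Li. Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients. \emph{SIAM J. Optim.} 33 (2023), 3012--3037.
\bibitem{KB} D.~P.~Kingma and J.~Ba. Adam: a method for stochastic optimization. arXiv:1412.6980 (2014).
\bibitem{Loj} S.~{\L}ojasiewicz. \emph{Ensembles semi-analytiques}. Lecture notes, IHES, 1965.
\bibitem{MY} J.~Ma and D.~Yarats. Quasi-hyperbolic momentum and Adam for deep learning. In \emph{International Conference on Learning Representations} (2019).
\bibitem{NW} J.~Nocedal and S.~J.~Wright. \emph{Numerical Optimization}, 2nd ed. Springer, 2006.
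\bibitem{iPiano} P.~Ochs, Y.~Chen, T.~Brox, and T.~Pock. iPiano: inertial proximal algorithm for nonconvex optimization. \emph{SIAM J. Imaging Sci.} 7 (2014), 1388--1419.
\bibitem{QMM} J.~Qiu, B.~Ma, and A.~Milzarek. Convergence of SGD with momentum in the nonconvex case: a time window-based analysis. arXiv:2405.16954 (2024).
\bibitem{Tadic} V.~B.~Tadi\'c. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. \emph{Stochastic Process. Appl.} 125 (2015), 1715--1755.
\end{thebibliography}}

\end{document}
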